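# Calibrating Away Basis Mismatch in Compressed Sensing: Hard Under a Lattice Assumption, Easy With Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressed sensing degrades when an image is sparse in a basis other than the one the decoder assumes. Chi, Scharf, Pezeshki, and Calderbank bounded the resulting $\ell_1$ error of basis pursuit by a multiple of $N\beta$, where $N$ is the image dimension and $\beta$ the mismatch level. We ask whether this error can be removed by a designer who first studies polynomially many uncompressed images and then chooses any sensing matrix and any decoder. Under a subexponential hardness assumption for learning with errors, we show that in general it cannot be removed in polynomial time. For infinitely many $N$ we construct well-conditioned mismatched bases, and images exactly $k$-sparse in them with $k=\lceil N2^{-(\log N)^{1/7}}\rceil$, on which every polynomial-time method taking $N/4$ measurements has $\ell_1$ error at least $N^{1-o(1)}\beta$, even at superpolynomially small noise. On these instances the known bound is therefore nearly tight for all efficient methods, although exhaustive search can reach any inverse-polynomial accuracy. We then show that the obstruction disappears when the sources have independent uniform phases and the image covariance has an inverse-polynomial lower bound. In that case, for any unknown basis and any joint law of supports and bounded magnitudes, a polynomial-time algorithm finds a basis in which all but an $\varepsilon$ fraction of the images are within $\varepsilon$ of $2k$-sparse. The true basis need not be identifiable.

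**Index Terms**—Basis mismatch, calibration, compressed sensing, dictionary learning, image inversion, learning with errors.

## I. INTRODUCTION

### A. Motivation

A sensor observes a superposition of modes whose shapes are set by a medium, an aperture, and a receiver chain. The designer works with a model of these shapes, and the model is never exact. Compressed sensing is exposed to this discrepancy because its guarantees concern sparsity in the modeled basis. A small change of basis spreads every active source over all coordinates.

Chi, Scharf, Pezeshki, and Calderbank [1] quantified the effect. They proved sharp bounds for the best $k$-term approximation error under mismatch and deduced upper bounds for the error of basis pursuit. In their experiments the error decayed slowly with the number of measurements. Their results do not say whether a better designed system must suffer in the same way.

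The natural remedy is calibration. If the mismatch stays fixed while the sources change, one can record a batch of images at full rate, learn from it, and only then begin to compress. The cost of the batch is negligible over a long run. This paper asks whether calibration makes basis mismatch harmless.

### B. Basis Mismatch and Calibration

Let $\Psi_0$ be the assumed basis and $\Psi_1$ the actual one. An image $\mathbf s=\Psi_1\boldsymbol\theta$, with $\boldsymbol\theta\in\mathbb C^N$ being $k$-sparse, has assumed coordinates

$$\mathbf x=\Psi\boldsymbol\theta,\qquad \Psi=\Psi_0^{-1}\Psi_1=\mathbf I+\mathbf E. \tag{1}$$

Suppose every row of $\mathbf E$ has $\ell_2$ norm at most $\beta$. By [1, Theorem 3], basis pursuit in the assumed basis, given $O(k\log(eN/k))$ suitable noise-free measurements, returns $\mathbf x^*$ with

$$\|\mathbf x-\mathbf x^*\|_1\le C_0(N-k)\beta\|\boldsymbol\theta\|_2. \tag{2}$$

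A designer who knew $\Psi$ would make no error with the same number of measurements. We prove three results about a designer who has calibration images instead.

1. Under a lattice assumption, there are instances on which no polynomial-time method improves on (2) by more than a factor $N^{o(1)}$ (Theorem 1). This holds with $N/4$ measurements and superpolynomially small noise, although $k/N$ tends to zero faster than every power of $1/\log N$.
2. With unlimited computation, calibration restores approximate $k$-sparsity for every bounded source law, provided $\|\mathbf E\|_2\le1/2$ (Theorem 2). This elementary fact shows that the first obstruction is computational.
3. With independent uniform source phases and a covariance bounded below, calibration restores approximate $2k$-sparsity in polynomial time (Theorem 3). The mismatch may be large, and supports and magnitudes may depend on one another in any way.

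### C. Related Work

Herman and Strohmer [3] proved upper bounds for recovery with a perturbed measurement matrix. When the actual modes are complex exponentials, mismatch can be avoided by atomic norm minimization [4] or by low-rank Hankel methods [5]. These methods use the known parametric form of the modes and do not apply to a general $\mathbf E$.

Recovery with an unknown basis was introduced as blind compressed sensing in [6]; see also [7], and [8] for unknown sensor gains. Provable dictionary learning usually assumes random supports or moment conditions that make the dictionary identifiable [9], [10]. Awasthi and Vijayaraghavan [11] allow arbitrary supports when some further samples have random supports. For arbitrary data, Hazan and Ma [12] and Bhaskara and Tai [13] give efficient algorithms whose code length or sparsity grows polynomially with the inverse accuracy. In Theorem 3 the sparsity is $2k$ at every accuracy.

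Finding an optimal dictionary is NP-hard [14], and robust subspace recovery is hard under the small set expansion hypothesis [15]. Such results concern an output of a prescribed form, and leave open that images could be recovered by other means. Lattice-based lower bounds for sparse regression [16] concern a design matrix that the algorithm does not choose. We know of no earlier computational lower bound for basis mismatch in which both the sensing matrix and the decoder are free.

Several ingredients are borrowed. Rounding learning-with-errors samples [17] to obtain nearly deterministic pseudorandom bits is due to Banerjee, Peikert, and Rosen [18]. Interpolating a function of an inner product on its typical range was used by Daniely [19] and by Alman and Williams [20]. Related polynomial liftings give lattice-based hardness for learning halfspaces [21], [22]. Our algorithm uses fourth moments, as in source separation [23], estimates infinitesimal symmetries, as in [24], and splits a space through a commutant, as in [25].

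## II. PROBLEM FORMULATION

We work in the assumed coordinates and call $\mathbf x$ the image. Logarithms are to base two. We write $\mathbf v_K$ for a best $K$-term approximation of $\mathbf v$, and $\|\cdot\|_2$ also denotes the operator norm of a matrix.

An *instance* is an invertible matrix $\Psi$ together with a probability law $\mu$ on $k$-sparse vectors. A *calibrated method* knows neither. It has two stages.

*Calibration.* The method receives $T$ independent, exact images $\Psi\boldsymbol\theta$ with $\boldsymbol\theta\sim\mu$. It then chooses $\Phi\in\mathbb C^{M\times N}$.

*Inversion.* A fresh image $\mathbf x$ is recorded as

$$\mathbf y=\Phi(\mathbf x+\mathbf w), \tag{3}$$

where $\mathbf w$ has independent entries uniform on $[-\nu,\nu]$. The method returns $\mathbf x^*$, using $\mathbf y$ and anything retained from calibration.

The method is *efficient* if it is a randomized algorithm running in time polynomial in $N$. In particular, $T$ is polynomial and $\Phi$ has rational real and imaginary parts. The method may read $\mathbf y$ rounded to any polynomial number of binary places. Some noise is needed in (3), since one exact measurement can encode a whole vector of finitely many digits.

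A good basis yields a good method. Let $\mathbf A$ have restricted isometry constant $\delta_{2K}<\sqrt2-1$, which a random matrix achieves with $O(K\log(eN/K))$ rows. Given a basis $\widehat\Psi$, put $\mathbf v=\widehat\Psi^{-1}\mathbf x$ and $\Phi=\mathbf A\widehat\Psi^{-1}$. Recover $\mathbf v$ by quadratically constrained basis pursuit and multiply by $\widehat\Psi$. By [2],

$$\|\mathbf x-\mathbf x^*\|_2\le\|\widehat\Psi\|_2\left(C_0K^{-1/2}\|\mathbf v-\mathbf v_K\|_1+C_1\|\Phi\|_2\sqrt N\,\nu\right), \tag{4}$$

where $C_0,C_1$ depend only on $\delta_{2K}$.

Our lower bound uses the following form of the learning with errors (LWE) assumption [17].

*Assumption 1 (Subexponential LWE):* Let $L=\lfloor n^{1/8}\rfloor$ and $q=2^L$, and let the key $\mathbf z$ be uniform in $\mathbb Z_q^n$. A sample is $(\mathbf a,\langle\mathbf a,\mathbf z\rangle+e\bmod q)$, where $\mathbf a$ is uniform in $\mathbb Z_q^n$ and $e$ is a centered Gaussian of standard deviation $n$, rounded to an integer. For all large $n$, no circuit of size $2^{n^{5/6}}$ distinguishes independent samples with a common key from uniform pairs with advantage $2^{-n^{5/6}}$.

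The best attacks known to us take time $2^{n^{7/8+o(1)}}$ at these parameters.

## III. MAIN RESULTS

### A. Persistence of the Inversion Error

*Theorem 1 (Inversion Error After Calibration):* Suppose Assumption 1 holds. Let

$$N=2^{\lceil n^{4/5}\rceil},\qquad k=\left\lceil N2^{-(\log N)^{1/7}}\right\rceil,\qquad 2^{-N}\le\beta\le\frac1{2\sqrt N}.$$

For all large $n$ there are a random instance $(\mathbf I+\mathbf E,\mu)$ and a noise level $0<\nu\le\beta N^{-\log N}$ with the following properties.

(a) Every row of $\mathbf E$ has $\ell_2$ norm at most $\beta$, so $\|\mathbf E\|_2\le1/2$. Every $\boldsymbol\theta$ in the support of $\mu$ is $k$-sparse and has $1\le\|\boldsymbol\theta\|_2\le2$.

(b) Every efficient calibrated method with $M\le N/4$ satisfies, with probability $1-o(1)$,

$$\|\mathbf x-\mathbf x^*\|_1\ge N^{1-o(1)}\beta\|\boldsymbol\theta\|_2. \tag{5}$$

(c) If $\beta\ge N^{-1+\delta}$ for a fixed $\delta>0$, every such method also satisfies $\|\mathbf x-\mathbf x^*\|_1\ge\|\mathbf x\|_1/300$ with probability $1-o(1)$.

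The probabilities are over the instance, the images, the noise, and the method.

*Proof:* See Appendix A.

Inequalities (2) and (5) agree up to $N^{o(1)}$. On these instances, ignoring the mismatch is nearly the best efficient strategy. Yet (4) shows that a designer who is told $\mathbf E$ reaches superpolynomially smaller error with $o(N)$ measurements.

In the construction, a small group of sources spills into all remaining coordinates. The spillage is a hidden linear function of that group, so by itself it could be learned by regression. We arrange for it to agree with a pseudorandom vector in all but a few positions, and place further sources at those positions to complete the agreement. The image is then exactly sparse in the true basis, but to an efficient observer it has almost $N$ independent coordinates.

*Remark 1:* Since $\|\mathbf E\|_2\le\sqrt N\beta$, (5) gives $\|\mathbf x-\mathbf x^*\|_2\ge N^{-o(1)}\|\mathbf E\|_2$. Thus the $\ell_2$ error is also linear in the mismatch, up to the same factor.

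*Remark 2:* If $\beta$ is at least an inverse polynomial in $N$, the instance satisfies $\mathbb E\,\mathbf x\mathbf x^H\succeq N^{-o(1)}\beta^2\mathbf I$ with probability $1-o(1)$ (Appendix A, Step 4). After rescaling by a constant, it meets every hypothesis of Theorem 3 below, with inverse-polynomial $\lambda$, except the one on phases.

### B. Restoration of the Best $k$-Term Approximation

*Theorem 2 (Calibration by Exhaustive Search):* Let $\|\mathbf E\|_2\le1/2$, let $\mu$ be any law on $k$-sparse vectors of $\ell_2$ norm at most $2$, and let $0<\varepsilon<1/2$. From $O(N^2\varepsilon^{-1}\log(N/\varepsilon))$ calibration images, a finite search finds, with probability at least $1-\varepsilon$, a basis with $\|\widehat\Psi-\mathbf I\|_2\le1/2$ for which $\mathbf v=\widehat\Psi^{-1}\mathbf x$ satisfies

$$\Pr\{\|\mathbf v-\mathbf v_k\|_1>\varepsilon\}\le\varepsilon.$$

*Proof:* See Appendix B.

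Theorem 2 applies to the instances of Theorem 1. For inverse-polynomial $\beta$, polynomially many images therefore contain enough information to beat (5) by any fixed power of $N$.

We say that $\mu$ has *random phases* if it is invariant under every diagonal unitary matrix. Equivalently, the magnitudes of the entries have an arbitrary joint law, and the phases are uniform, mutually independent, and independent of the magnitudes.

*Theorem 3 (Efficient Calibration With Random Phases):* Let $\Psi$ be any invertible matrix, and let $\mu$ be any law on $k$-sparse vectors with random phases. Suppose $\|\mathbf x\|_2\le1$ almost surely and $\mathbb E\,\mathbf x\mathbf x^H\succeq\lambda\mathbf I$ with $\lambda>0$. Given $k$, $\lambda$, and $0<\varepsilon<1/2$, a randomized algorithm uses $\mathrm{poly}(N,1/\lambda,1/\varepsilon)$ calibration images and arithmetic operations and returns a basis $\widehat\Psi$. With probability at least $1-\varepsilon$, we have $\|\widehat\Psi\|_2\le1$, $\|\widehat\Psi^{-1}\|_2\le\sqrt{2/\lambda}$, and, for $\mathbf v=\widehat\Psi^{-1}\mathbf x$,

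$$\Pr\{\|\mathbf v-\mathbf v_{2k}\|_1>\varepsilon\}\le\varepsilon. \tag{6}$$

*Proof:* See Appendix C.

*Corollary 1 (Image Inversion Error):* Under the hypotheses of Theorem 3, with $\nu=0$, basis pursuit in the learned basis attains $\|\mathbf x-\mathbf x^*\|_2\le C_0\varepsilon$ with probability at least $1-2\varepsilon$, using any $\mathbf A$ with $\delta_{4k}<\sqrt2-1$. Thus $O(k\log(eN/k))$ measurements suffice, independently of $\varepsilon$, $\lambda$, and the size of the mismatch.

*Proof:* Combine (4) and (6) with $K=2k$.

The algorithm searches for symmetries of the image law. Phase rotations of the true modes are always symmetries. If the law is visibly changed by mixing one group of modes with another, the algorithm separates the groups. When no further separation is possible, certain weighted fourth moments are nearly isotropic within each group. This forces at least half of a group to be active when the group is in use, in a weighted average sense. The weights are concentrated on images that are not yet $2k$-sparse, which shows that such images are rare.

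## IV. FOURIER IMAGING AND OTHER EXAMPLES

### A. Example 1: Off-Grid Modes With Unknown Coupling

In [1, Section IV], the columns of $\Psi_1$ are DFT modes with individual frequency offsets and damping factors. Suppose these modes also pass through an unknown invertible coupling matrix, so that their exponential structure is lost. Theorem 3 still applies if the phases are random, the covariance is bounded below, and the offsets, damping, and coupling stay fixed across images. It does not cover offsets that change from image to image.

### B. Example 2: An Unidentifiable Basis

Suppose $k\ge2$ divides $N$, and divide the modes into groups of size $k$. Let $\boldsymbol\theta$ be uniform on the unit sphere of a randomly chosen group. Unitary changes of basis within the groups leave the image law unchanged, so no amount of data identifies $\Psi$. Theorem 3 applies nevertheless, because it only has to find a basis that preserves sparsity.

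## V. CONCLUSIONS

Under Assumption 1, the linear growth in dimension and mismatch level found in [1] is a limit on all efficient compressed sensing, up to a factor $N^{o(1)}$. It persists when the designer has polynomially many uncompressed images and a free choice of sensing matrix. Random source phases and a covariance bounded below remove this limit, at the price of a factor two in sparsity.

The hard instances are artificial and have $k=N^{1-o(1)}$. They force the number of measurements to exceed $k$ by more than every polylogarithmic factor, but we do not prove a polynomial gap. Nor do we prove hardness for exact sparsity in an orthonormal basis. The polynomial in Theorem 3 has large degree, and we make no claim about practical problem sizes.

## APPENDIX

Notation introduced in each part is local to that part.

### A. Proof of Theorem 1

For $v\in\mathbb Z_q$, represented in $\{0,\dots,q-1\}$, let $\operatorname{sg}(v)=1$ if $v<q/2$ and $\operatorname{sg}(v)=-1$ otherwise. Throughout, $n$ is large.

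*Lemma 1:* There are a power of four $r$ and a power of two $G$, with $\sqrt r\le G\le2^{O(n^{3/4}\log n)}$, and a map $\boldsymbol\varphi:\mathbb Z_q^n\to\{\pm r^{-1/2}\}^r$ computable in time polynomial in $r$ and $n$, such that:

1. $\mathbb E\,\boldsymbol\varphi(\mathbf a)\boldsymbol\varphi(\mathbf a)^T=\mathbf I/r$ for uniform $\mathbf a$.
2. There is a random pair $(\mathbf z,\mathbf f)\in\mathbb Z_q^n\times\mathbb R^r$, with $\mathbf z$ uniform and $\|\mathbf f\|_2\le G$, such that for every fixed $\mathbf a$,

$$\Pr\{\mathbf f^T\boldsymbol\varphi(\mathbf a)\ne\operatorname{sg}\langle\mathbf a,\mathbf z\rangle\}\le2Le^{-2L}.$$

*Proof:* For $1\le i\le n$ and $0\le u<L$, let the variables $\zeta_{iu}$ be independent, each the difference of two independent fair bits. Put $z_i=\sum_u2^u\zeta_{iu}\bmod q$. Then $\mathbf z$ is a difference of independent uniform vectors, so it is uniform. Write $a_i=\sum_u2^ua_{iu}$ in binary and define

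$$S_v=\sum_{i=1}^n\sum_{u=0}^va_{iu}\zeta_{i,v-u},\qquad0\le v<L.$$

Then $\langle\mathbf a,\mathbf z\rangle\equiv\sum_v2^vS_v\pmod q$. For fixed $\mathbf a$, each $S_v$ is a sum of at most $nL$ independent centered variables in $[-1,1]$. With $\Delta=\lceil2L\sqrt n\rceil$, Hoeffding's inequality gives

$$\Pr\{\max_v|S_v|>\Delta\}\le2Le^{-\Delta^2/(2nL)}\le2Le^{-2L}. \tag{A.1}$$

Let $\ell_w$ be the Lagrange polynomials for the nodes $w\in W=\{-\Delta,\dots,\Delta\}$, and set

$$p(\mathbf a)=\sum_{(w_v)\in W^L}\operatorname{sg}\Big(\sum_v2^vw_v\Big)\prod_v\ell_{w_v}(S_v).$$

Outside the event in (A.1), $p(\mathbf a)=\operatorname{sg}\langle\mathbf a,\mathbf z\rangle$. For fixed $\zeta$, the function $p$ has degree at most $2\Delta L=O(n^{3/4})$ in the $nL$ bits of $\mathbf a$. Since $|S_v-w|\le2nL$ and the Lagrange denominators are nonzero integers, every $\mathbf a$ satisfies

$$|p(\mathbf a)|\le R:=\big((2\Delta+1)(2nL)^{2\Delta}\big)^L.$$

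List all Walsh characters of degree at most $2\Delta L$ in these bits. Add further distinct characters until their number $r$ is a power of four, so $r\le4(nL+1)^{2\Delta L}$. Let $\boldsymbol\varphi$ be this list divided by $\sqrt r$. Orthogonality of characters gives the first claim.

Let $\mathbf f$ be $\sqrt r$ times the vector of Walsh coefficients of $p$. Then $\mathbf f^T\boldsymbol\varphi=p$, and Parseval's identity gives $\|\mathbf f\|_2\le\sqrt rR$. Take $G$ to be the least power of two with $G\ge\sqrt rR$. ∎

*Lemma 2:* Let $\mathbf u$ be uniform on $[-1,1]^m$, let $\mathbf A$ be a real matrix of rank at most $2m/3$, and let $\widehat{\mathbf u}$ be a measurable function of $\mathbf A\mathbf u$. Then

$$\Pr\{\|\mathbf u-\widehat{\mathbf u}\|_1\le m/200\}\le0.7^m.$$

*Proof:* Let $d\ge m/3$ be the dimension of the kernel, and put $\rho=m/200$. We may assume that $\mathbf A$ has $m-d$ orthonormal rows. The volume of the zonotope $\mathbf A[-1,1]^m$ is $2^{m-d}$ times the sum of the absolute maximal minors of $\mathbf A$. By the Cauchy–Binet and Cauchy–Schwarz formulas, this is at most $2^{m-d}2^{m/2}$.

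Similarly, an orthonormal basis of the kernel has a $d\times d$ minor of modulus at least $2^{-m/2}$. Projection onto the corresponding coordinates multiplies $d$-volume on each fiber of $\mathbf A$ by that modulus. It sends the part of the fiber where $\|\mathbf u-\widehat{\mathbf u}\|_1\le\rho$ into an $\ell_1$ ball of volume $(2\rho)^d/d!$. By Fubini's theorem, the probability is at most

$$2^{-m}\cdot2^{m-d}2^{m/2}\cdot2^{m/2}\frac{(2\rho)^d}{d!}\le2^m\Big(\frac{e\rho}d\Big)^d\le2^m\Big(\frac{3e}{200}\Big)^{m/3}\le0.7^m.\qquad∎$$

*Step 1: The instance.* Round $\beta$ down to a power of two, which does not affect the conclusions. Put

$$m=N-r,\qquad B=(\log N)^2,\qquad t=\beta/G,\qquad\nu=t2^{-B}.$$

Both $r$ and $G$ are $N^{o(1)}$. Draw independent pairs $(\mathbf z_{jl},\mathbf f_{jl})$ from Lemma 1, for $1\le j\le m$ and $1\le l\le B$. Let $\mathbf F\in\mathbb R^{m\times r}$ have rows $t\sum_l2^{-l}\mathbf f_{jl}^T$, and define

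$$\mathbf E=\begin{bmatrix}\mathbf 0&\mathbf 0\\\mathbf F&\mathbf 0\end{bmatrix}.$$

Each row has norm at most $tG=\beta$, and $\mathbf E^2=\mathbf0$.

To generate an image, draw a uniform $\mathbf a$ and independent LWE errors $e_{jl}$, and set

$$\xi_{jl}=\operatorname{sg}(\langle\mathbf a,\mathbf z_{jl}\rangle+e_{jl}),\qquad b_j=\sum_{l=1}^B2^{-l}\xi_{jl},\qquad\mathbf x=\begin{bmatrix}\boldsymbol\varphi(\mathbf a)\\t\mathbf b\end{bmatrix}. \tag{A.2}$$

Then $\mathbf x=(\mathbf I+\mathbf E)\boldsymbol\theta$ with $\boldsymbol\theta=(\mathbf I-\mathbf E)\mathbf x$. The first block of $\boldsymbol\theta$ is the unit vector $\boldsymbol\varphi(\mathbf a)$, and

$$\theta_{r+j}=t\sum_l2^{-l}\big(\xi_{jl}-\mathbf f_{jl}^T\boldsymbol\varphi(\mathbf a)\big). \tag{A.3}$$

Since $|\theta_{r+j}|\le2\beta$, we have $1\le\|\boldsymbol\theta\|_2^2\le2$.

*Step 2: Sparsity.* Except with probability $2^{-n}$, $\mathbf a$ has an odd entry. Fix such an $\mathbf a$ and regard the pairs and errors as random. Each $\langle\mathbf a,\mathbf z_{jl}\rangle$ is uniform in $\mathbb Z_q$. Adding $e$ changes $\operatorname{sg}$ on at most $2|e|$ residues, and $\mathbb E|e|\le n+1$. By Lemma 1,

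$$\Pr\{\theta_{r+j}\ne0\}\le B\big(2Le^{-2L}+2(n+1)2^{-L}\big)=o(k/N).$$

Here we used $(\log N)^{1/7}=O(n^{4/35})=o(L)$. For fixed $\mathbf a$, these events are independent over $j$. By the Chernoff bound, at least $k/2$ of them occur with probability at most $2^{-k/2}$. Since $r\le k/2$, the vector $\boldsymbol\theta$ fails to be $k$-sparse with probability at most $2^{-n}+2^{-k/2}=N^{-\omega(1)}$.

Given the pairs, define $\mu$ as the law of $\boldsymbol\theta$ with every non-sparse outcome replaced by the last coordinate vector. This proves (a). Over the instance and polynomially many images, a replacement occurs with probability $o(1)$. We may therefore analyze (A.2) without replacements.

*Step 3: The error bound.* Consider a reference experiment in which all the numbers $\langle\mathbf a,\mathbf z_{jl}\rangle+e_{jl}$, for all images, are replaced by independent uniform elements of $\mathbb Z_q$.

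No test of size polynomial in $N$ distinguishes the two experiments with advantage more than $o(1)$. To see this, replace the $mB$ keys one at a time. Two consecutive hybrids can be generated from samples that are either LWE samples for the key being replaced or uniform pairs. The simulator reuses the vectors $\mathbf a$ from these samples and draws all other keys and errors itself. Formula (A.2) does not involve the vectors $\mathbf f_{jl}$. The simulation has size $2^{O(n^{4/5})}$, so Assumption 1 bounds the total advantage by $mB2^{-n^{5/6}}=o(1)$.

Given an efficient method, apply this to the test that runs it on $T+1$ images and checks whether

$$\|\mathbf x-\mathbf x^*\|_1\le tN/250. \tag{A.4}$$

The test knows the fresh image and can generate $\mathbf w$. Polynomially many digits of $\mathbf w$ determine the rounded measurements except with probability $o(1)$, because every nonconstant real component of $\Phi\mathbf w$ has density at most $2^{\mathrm{poly}(N)}$. We may take $\mathbf x^*$ real, since this can only reduce its error.

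In the reference experiment, the $b_j$ are independent and uniform on the odd multiples of $2^{-B}$ in $(-1,1)$. Hence the last $m$ coordinates of $(\mathbf x+\mathbf w)/t$ form a vector $\mathbf u$ uniform on $[-1,1]^m$. It is independent of the calibration images, the coins of the method, and the first blocks of $\mathbf x$ and $\mathbf w$. Condition on all of these.

The output is now a function of at most $2M\le N/2\le2m/3$ real linear measurements of $\mathbf u$. If (A.4) holds, the last $m$ coordinates of $\mathbf x^*/t$ estimate $\mathbf u$ with $\ell_1$ error at most $N/250+m2^{-B}\le m/200$. By Lemma 2 this has probability at most $0.7^m$.

Thus (A.4) has probability $o(1)$ in the actual experiment as well. Since $t=N^{-o(1)}\beta$ and $\|\boldsymbol\theta\|_2\le2$, part (b) follows. If $\beta\ge N^{-1+\delta}$, then $\|\mathbf x\|_1\le\sqrt r+tN=(1+o(1))tN$, which gives (c). ∎

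*Step 4: Proof of Remark 2.* In the reference experiment, $\mathbb E\,\mathbf x\mathbf x^T$ is diagonal with entries at least $t^2/4$. The images are bounded and $t$ is at least an inverse polynomial. By Chebyshev's inequality, polynomially many images estimate the covariance within $t^2/16$ with probability $1-o(1)$, in either experiment. The test that the empirical covariance is at least $(t^2/8)\mathbf I$ accepts with probability $1-o(1)$ in the reference experiment, and hence in the actual one. The actual covariance is therefore at least $(t^2/16)\mathbf I$ with probability $1-o(1)$. ∎

### B. Proof of Theorem 2

Take a net of $\{\mathbf E':\|\mathbf E'\|_2\le1/2\}$ with radius $\varepsilon/(4\sqrt N)$ and at most $(1+4\sqrt N/\varepsilon)^{2N^2}$ elements. Return any $\widehat\Psi=\mathbf I+\mathbf E'$ from the net for which every calibration image has best $k$-term $\ell_1$ error at most $\varepsilon$.

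The element nearest to $\mathbf E$ qualifies, because

$$\|(\mathbf I+\mathbf E')^{-1}\mathbf x-\boldsymbol\theta\|_1\le\sqrt N\cdot2\|\mathbf E-\mathbf E'\|_2\|\boldsymbol\theta\|_2\le\varepsilon.$$

An element that fails on a fresh image with probability above $\varepsilon$ qualifies with probability at most $e^{-\varepsilon T}$. A union bound over the net completes the proof. ∎

### C. Proof of Theorem 3

Here $\mathrm j=\sqrt{-1}$, and "polynomial" means polynomial in $N$, $1/\lambda$, and $1/\varepsilon$. Put

$$\sigma=\frac{\varepsilon\sqrt\lambda}{4N^{3/2}},\qquad\tau=\Big(\frac{\varepsilon}{16N^5}\Big)^2.$$

The working accuracy $\eta\le\sigma$ will be a sufficiently small inverse polynomial. We write $X\lesssim Y$ when $X$ is at most $Y$ times a fixed polynomial that depends neither on $\eta$ nor on the round of the algorithm. Unmarked norms are Euclidean or Frobenius norms.

We use the following consequence of the Davis–Kahan theorem [26]. If the endpoints of an interval are at distance at least $\gamma$ from the spectrum of a self-adjoint matrix, a self-adjoint perturbation of norm $\delta\le\gamma/2$ changes the spectral projection for that interval by $O(\delta/\gamma)$.

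*Step 1: Whitening.* Random phases give $\Sigma:=\mathbb E\,\mathbf x\mathbf x^H=\Psi\Lambda\Psi^H$ with $\Lambda$ positive and diagonal. Hence $\mathbf U=\Sigma^{-1/2}\Psi\Lambda^{1/2}$ is unitary. The vector

$$\mathbf g=\sqrt\lambda\,\Sigma^{-1/2}\mathbf x$$

has norm at most one. In the basis $\mathbf U$ it is $k$-sparse and has random phases.

From polynomially many images, form the empirical covariance $\widehat\Sigma$. With probability at least $1-\varepsilon/3$, we have $(\lambda/2)\mathbf I\preceq\widehat\Sigma\preceq\mathbf I$, and $\widetilde{\mathbf g}=\sqrt\lambda\,\widehat\Sigma^{-1/2}\mathbf x$ satisfies $\|\widetilde{\mathbf g}-\mathbf g\|\le\eta^3$ whenever $\|\mathbf x\|\le1$. This follows from Chebyshev's inequality and the polynomial Lipschitz bound for the inverse square root on matrices above $(\lambda/2)\mathbf I$.

In the analysis we express all vectors and matrices in the basis $\mathbf U$. The algorithm does not use this basis.

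*Step 2: Tests of symmetry.* A *splitting* $P=(P_b)$ is a list of nonzero orthogonal projections summing to $\mathbf I$. Let $n_b$ be their ranks. Call $P$ *exact* if every $P_b$ is diagonal, so that it partitions the coordinates into blocks. Define

$$\mathbf u_b=\frac{P_b\mathbf g}{\sqrt{\|P_b\mathbf g\|^2+n_b\sigma^2}},\qquad D=\sum_bn_b\|\mathbf u_b\|^2,\qquad\omega=(D-2k)_+^3,$$

$$F_P(\mathbf g)=\big(\omega\,\mathbf u_b\mathbf u_b^H\otimes\mathbf u_b\mathbf u_b^H\big)_b.$$

The number $D$ is a smoothed count of the dimensions in the active blocks. On the real space $\mathcal H$ of Hermitian matrices, define the linear map

$$\mathcal L_P(H)=\mathbb E\,\frac d{dt}F_P(e^{\mathrm jtH}\mathbf g)\Big|_{t=0}. \tag{C.1}$$

For fixed $n_b$, the formulas make sense for all $\|\mathbf g\|\le2$ and all matrices $P_b$ of operator norm at most one. On this convex set, $F_P(\mathbf g)$ has polynomially bounded derivatives through order two in $(P,\mathbf g)$. The integrand in (C.1) is therefore polynomially bounded and polynomially Lipschitz in $(P,\mathbf g)$.

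*Lemma 3:* For every splitting $P$, exact or not, $\mathcal L_P(H)=0$ for diagonal $H$. If $P$ is exact, there are numbers $c_{pq}(P)=c_{qp}(P)\ge0$ such that

$$\|\mathcal L_P(H)\|^2=\sum_{p\ne q}c_{pq}(P)|H_{pq}|^2. \tag{C.2}$$

*Proof:* For diagonal $H$, the law of $e^{\mathrm jtH}\mathbf g$ does not depend on $t$. This proves the first claim.

If a unitary $V$ commutes with every $P_b$, then $F_P(V\mathbf g)=\rho(V)F_P(\mathbf g)$, where the isometry $\rho(V)$ conjugates each component by $V\otimes V$. For exact $P$ and diagonal $V$, invariance of the law gives $\mathcal L_P(VHV^H)=\rho(V)\mathcal L_P(H)$. So the quadratic form in (C.2) equals its average under diagonal conjugation. The only monomials that survive this average are $|H_{pq}|^2$ and products of diagonal entries. The latter are absent by the first claim. ∎

*Step 3: A stopping condition.*

*Lemma 4:* Let $P$ be exact. Suppose each block is connected in the graph whose edges are the pairs within that block with $c_{pq}(P)\le2\tau$. Then, with probability at least $1-\varepsilon$, there are blocks of total rank at most $2k$ outside which $\mathbf g$ has norm at most $2N\sigma$.

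*Proof:* Let $A=\mathbb EF_P(\mathbf g)$. Diagonal unitaries fix $A$. For block-diagonal $H$, the curve $\rho(e^{\mathrm jtH})A$ has constant speed $\|\mathcal L_P(H)\|$. Suppose $H$ is supported on the two entries of an edge, with $|H_{pq}|\le\pi/2$. By (C.2), the plane rotation $e^{\mathrm jH}$ moves $A$ by at most $\pi\sqrt\tau$.

Every block-diagonal unitary $V$ is a product of a diagonal unitary and at most $N^2/2$ such rotations. Indeed, take a spanning tree of a block and root it at a leaf $p$. Rotations along its edges, performed toward the root, eliminate every entry of column $p$ except entry $p$. Delete that leaf and repeat. Consequently,

$$\|\rho(V)A-A\|\le2N^2\sqrt\tau. \tag{C.3}$$

The quantity $\mathbb E\,\omega\|\mathbf u_b\|_4^4$ is a sum of $n_b$ entries of $A$, so it is a linear functional of $A$ of norm at most $\sqrt N$. For Haar-distributed $V$ on the block, the mean of $\|V\mathbf u_b\|_4^4$ is $2\|\mathbf u_b\|^4/(n_b+1)$. Averaging (C.3) and using $\|\mathbf u_b\|\le1$ gives

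$$\mathbb E\,\omega\|\mathbf u_b\|_4^4\le\frac2{n_b}\mathbb E\,\omega\|\mathbf u_b\|^2+2N^3\sqrt\tau. \tag{C.4}$$

Let $k_b$ be the number of nonzero entries of $\mathbf g$ in block $b$. By the Cauchy–Schwarz inequality,

$$n_b\|\mathbf u_b\|^2\le\sqrt{k_b}\,n_b\|\mathbf u_b\|_4^2\le k_b+\frac{n_b^2}4\|\mathbf u_b\|_4^4.$$

Multiply by $\omega$, take expectations, apply (C.4), and sum over $b$. Since $\sum_bk_b\le k$,

$$\mathbb E\,\omega D\le k\,\mathbb E\,\omega+\tfrac12\mathbb E\,\omega D+\tfrac12N^5\sqrt\tau.$$

By the choice of $\omega$, this reads

$$\mathbb E(D-2k)_+^4\le N^5\sqrt\tau=\varepsilon/16.$$

Thus $D\le2k+1/2$ with probability at least $1-\varepsilon$. On this event, the blocks with $\|\mathbf u_b\|^2\ge1-1/(4N)$ have total rank at most $D+1/4$, hence at most $2k$. Every other block has $\|P_b\mathbf g\|^2\le4Nn_b\sigma^2$. Summing over those blocks proves the lemma. ∎

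*Step 4: The algorithm.* Start with $\widehat P^0=(\mathbf I)$. In round $\ell=0,\dots,N-1$, do the following.

1. Estimate $\mathcal L_{\widehat P^\ell}$ by the sample mean $\widehat{\mathcal L}_\ell$ of the integrand in (C.1), using $\widetilde{\mathbf g}$ from a fresh batch. Put $\widehat Q=\sum_{i\le\ell}\widehat{\mathcal L}_i^*\widehat{\mathcal L}_i$.
2. Choose $\tau_\ell$ strictly between $\tau(2-(\ell+1)/N)$ and $\tau(2-\ell/N)$, at distance at least $\tau/(4N^3)$ from the $N^2$ eigenvalues of $\widehat Q$. Let $\widehat\Pi$ be the spectral projection of $\widehat Q$ below $\tau_\ell$.
3. For any orthonormal basis $(Y_\alpha)$ of $\mathcal H$, form the quadratic form $C_{\widehat\Pi}(Z)=\sum_\alpha\|[\widehat\Pi Y_\alpha,Z]\|^2$ on $\mathcal H$. Let $\widehat\Gamma$ be its spectral projection below $1/N^2$, and let $m$ be the rank of $\widehat\Gamma$. If $\widehat P^\ell$ has $m$ blocks, stop and return it.
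4. Draw a standard Gaussian $W\in\mathcal H$. Cut the spectrum of the matrix $\widehat\Gamma W$ at its $m-1$ largest gaps. Call the resulting spectral projections $\widetilde P_1,\dots,\widetilde P_m$.
5. Put $\widetilde Z=\sum_bb\widetilde P_b$. Let $\widehat P^{\ell+1}_b$ be the spectral projection of the matrix $\widehat\Pi\widetilde Z$ for $(b-\tfrac12,b+\tfrac12)$.

Operation 5 prevents errors from multiplying over the rounds.

We show by induction that each $\widehat P^\ell$ is within $\eta$, projection by projection, of an exact splitting $P^\ell$. This holds for $\ell=0$. Assume it holds through round $\ell$. Corresponding ranks agree because $\eta<1$.

For small $\eta$ and a polynomial batch size, Chebyshev's inequality and Step 1 give $\|\widehat{\mathcal L}_\ell-\mathcal L_{\widehat P^\ell}\|\le\eta^2$, except with probability $\varepsilon/(3N)$. Put $Q=\sum_{i\le\ell}\mathcal L_{P^i}^*\mathcal L_{P^i}$. The Lipschitz bound and the first claim of Lemma 3 give, respectively,

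$$\|\widehat Q-Q\|\lesssim\eta,\qquad\|\widehat QH\|\lesssim\eta^2\|H\|\quad\text{for diagonal }H.$$

Let $\mathcal G_\ell$ be the graph of pairs with $\sum_{i\le\ell}c_{pq}(P^i)<\tau_\ell$. By (C.2), the spectral projection $\Pi$ of $Q$ below $\tau_\ell$ keeps the diagonal entries and the entries on edges of $\mathcal G_\ell$, and deletes all others. The gap in operation 2 and the bound $\tau_\ell\ge\tau$ give

$$\|\widehat\Pi-\Pi\|\lesssim\eta,\qquad\|\widehat\Pi H-H\|\lesssim\eta^2\|H\|\quad\text{for diagonal }H. \tag{C.5}$$

Define $P^{\ell+1}=(P_b)$ by the connected components of $\mathcal G_\ell$.

The form $C_\Pi$ is invariant under diagonal conjugation, so it does not couple diagonal and off-diagonal entries. For $Z$ with zero diagonal, the diagonal basis matrices alone contribute $2\|Z\|^2$. For diagonal $Z$,

$$C_\Pi(Z)=2\sum_{\{p,q\}\in\mathcal G_\ell}(Z_{pp}-Z_{qq})^2.$$

Its kernel is therefore the span of the $P_b$. Its nonzero eigenvalues are at least $2/N^2$, by Cauchy–Schwarz along paths within each component. If $\Gamma$ is the projection onto this kernel, then $\|\widehat\Gamma-\Gamma\|\lesssim\eta$. In particular, $m$ is the number of components.

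Next, $\Gamma W=\sum_b\zeta_bP_b$, where the $\zeta_b$ are independent Gaussians of variance $1/n_b$. Except with probability $\varepsilon/(3N)$, the norm of $W$ is polynomially bounded and the $\zeta_b$ are separated by an inverse polynomial. Label the components to match operation 4. Then $\Delta_b=\widetilde P_b-P_b$ satisfies $\|\Delta_b\|\lesssim\eta$.

Both $P_b$ and $\widetilde P_b$ are idempotent, so $\Delta_b=P_b\Delta_b+\Delta_bP_b+\Delta_b^2$. It follows that $P_a\Delta_bP_a=\pm P_a\Delta_b^2P_a$ for every $a$. Since $\Pi$ keeps only entries inside blocks, $\|\Pi\Delta_b\|\lesssim\eta^2$. With $Z=\sum_bbP_b$, write

$$\widehat\Pi\widetilde Z-Z=(\widehat\Pi Z-Z)+(\widehat\Pi-\Pi)(\widetilde Z-Z)+\Pi(\widetilde Z-Z).$$

By (C.5) and the preceding estimate, each term has norm $\lesssim\eta^2$. The distinct eigenvalues of $Z$ are $1,\dots,m$, so $\|\widehat P_b^{\ell+1}-P_b\|\lesssim\eta^2$. A sufficiently small inverse polynomial $\eta$ makes this at most $\eta$ and justifies every perturbation estimate above. The induction is complete.

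*Step 5: Conclusion.* The thresholds $\tau_\ell$ decrease and the accumulated weights increase. Hence the graphs $\mathcal G_\ell$ decrease, and $P^{\ell+1}$ refines $P^\ell$. The algorithm therefore stops within $N$ rounds, at which point the two partitions coincide. Each block of $P^\ell$ is then connected by edges with $c_{pq}(P^\ell)<2\tau$, so Lemma 4 applies to $P^\ell$.

The total failure probability is at most $\varepsilon$. All operations involve matrices of polynomial size and need only inverse-polynomial accuracy.

Let $\widehat{\mathbf U}$ consist of orthonormal bases for the ranges of the returned projections. In the original coordinates, output $\widehat\Psi=\widehat\Sigma^{1/2}\widehat{\mathbf U}$. The norm bounds follow from Step 1, and $\mathbf v=\lambda^{-1/2}\widehat{\mathbf U}^H\widetilde{\mathbf g}$.

On the event in Lemma 4, the norm of $\widetilde{\mathbf g}$ outside the corresponding returned blocks is at most $2N\sigma+N\eta+\eta^3\le4N\sigma$. Those blocks have total rank at most $2k$. Therefore

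$$\|\mathbf v-\mathbf v_{2k}\|_1\le\sqrt N\cdot4N\sigma/\sqrt\lambda=\varepsilon.\qquad∎$$
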